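\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\comp}{\operatorname{cr}}
\newcommand{\tol}{\operatorname{tol}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RTS}{\textnormal{\textsc{Rts}}\xspace}

\title{Online Computation with Query-Based Predictions: \\ Error Tolerance and Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the query-based model of predictions, a deterministic online algorithm asks $n$ adaptive yes/no questions about its input before the first request arrives, and an adversary may falsify some of the responses. On a finite set of inputs, and with sufficiently many questions, any fraction of errors below $1/3$ can be corrected, whereas a fraction above $1/2$ makes the responses useless. Between these two values the input can in general no longer be identified, and it has been unclear what the predictions are still worth.

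We study this range for an arbitrary online problem, on any finite set of inputs, with unrestricted queries and $n\to\infty$. Our main result is that competitive ratio $c$ can be guaranteed under every error fraction below $1/2$ if and only if some \emph{randomized algorithm without predictions} attains ratio $c$ with probability at least $1/2$ on each input. If there is no such algorithm, let $g$ be the smallest odd integer such that at most $g$ inputs certify this fact. We show that the error threshold then lies between $\frac12-\frac1{2g}$ and $\frac12-g^{-O(g)}$. The first bound is the exact threshold whenever conflicts between inputs are pairwise, and the second is best possible up to the constant in the exponent. Berlekamp's threshold of $1/3$ is the case $g=3$. We also show that weighting positive and negative errors differently replaces the success probability $1/2$ by any prescribed smaller value, and that the equivalence with randomization fails if the queries are asked in a bounded number of batches.
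\end{abstract}

\section{Introduction}
\label{sec:introduction}

A \emph{query-based prediction} allows an online algorithm to choose what it wants to know about its input. Before any request is revealed, the algorithm asks $n$ binary queries, each of which may depend on the earlier responses. Up to $H$ responses may be wrong, and the algorithm is not told which ones. It then processes the input online, and is evaluated by its competitive ratio in the worst case over both the input and the errors. The model was introduced for contract scheduling in~\cite{AK21}, and belongs to the study of learning-augmented algorithms~\cite{LV18,PSK18}.

Angelopoulos, Kamali and Zhang~\cite{AKZ22} applied this model to online search~\cite{EFKT01}, in which a player must accept one price from a sequence of prices in $[m,M]$. Using a robust binary search, they obtained competitive ratio $(M/m)^{2^{2H-n/2}}$ for $H\le n/4$. They also pointed to the general task behind their algorithm: to pick, by means of noisy queries, a good member of a large set of candidates. Angelopoulos and Kamali~\cite{AK23} improved the bounds through R\'enyi--Ulam games~\cite{RMKWS80}, and extended them to online bidding and fractional knapsack. Their upper bounds stop improving with $n$ once $H\ge n/3$. Their lower bounds rest on a volume argument, and become trivial as $n\to\infty$ for every fixed $H/n<1/2$.

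The fraction $1/3$ has a classical explanation. Berlekamp~\cite{Ber64} showed that it is the threshold for \emph{identifying} one of three or more candidates; see also~\cite{SW92}. An online algorithm, however, does not need to identify anything. Many strategies may be good for a given input, and any one of them will do. One such relaxation that has been studied beyond $1/3$ is list decoding with feedback~\cite{Sha09}, in which the questioner may output any $\ell$ candidates. Gupta and Zhang~\cite{GZ25} proved that, with many candidates, the threshold is $3/7$ for $\ell=2$ and at most $\frac12-\frac1{2^{\ell+2}-2}$ in general. In an online problem the admissible outputs are determined by the problem rather than by their size, and we do not know of earlier results on the threshold in this generality.

A separate line of work relates \emph{error-free} advice to randomization. B\"ockenhauer et al.~\cite{BKKK11} showed that few advice bits can simulate a randomized algorithm. Mikkelsen~\cite{Mik16} proved a converse for sublinear advice and for problems that are compact and repeatable, such as finite metrical task systems. This converse cannot hold for all problems: in online search, a constant number of correct bits brings the ratio arbitrarily close to $1$~\cite{CHKK16}, which no randomized algorithm can do. We will see that an equivalence for all problems does hold if one limits the reliability of the advice instead of its length.

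\subsection{Contribution}

We consider deterministic algorithms that ask arbitrary binary queries before the first request. The input belongs to a known finite set $X$, for instance all inputs up to a given encoding length, and $n$ tends to infinity. We place no restriction on running time. For a target ratio $c$, the \emph{tolerance} is the asymptotically largest fraction of errors under which this ratio can be guaranteed.

\paragraph{At the noise limit, queries are equivalent to randomization}
We prove that the tolerance is at least $1/2$ if and only if some randomized algorithm without predictions has ratio at most $c$, with probability at least $1/2$, on every input in $X$ (Theorem~\ref{th:main}). Hence, for every online problem, as the error fraction increases to $1/2$ the optimal ratio on finite input sets converges to the optimal \emph{median} ratio of randomized algorithms on such sets (Theorem~\ref{th:limit}). For bipartite matching on graphs with large matchings, for example, this limit is $e/(e-1)+o(1)$.

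The difficult direction is the lower bound, which extends Yao's principle to erroneous queries. Against any questioner, and for any distribution on $X$, the adversary can respond so that inputs of total probability almost $1/2$ are \emph{simultaneously} consistent with an error fraction bounded away from $1/2$ (Theorem~\ref{th:majority}). In particular, it can keep $\ell+1$ out of $2\ell+1$ candidates consistent. The adversary of~\cite{GZ25} uses fewer errors, but keeps only $\ell+1$ out of $2^{\ell+1}-1$, which is too small a share to exploit a general hard distribution.

\paragraph{The tolerance is governed by the smallest hard set}
Suppose that no such randomized algorithm exists, and let $g$ be the smallest odd integer such that some set of at most $g$ inputs already rules it out. We show that the tolerance lies between
\[
\frac12-\frac1{2g} \qquad\text{and}\qquad \frac12-g^{-O(g)},
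\]
regardless of the size of $X$. The first bound is attained by an algorithm that needs $O(\delta^{-2}\log|X|)$ queries to come within $\delta$ of it. If conflicts between inputs are pairwise, then $g$ is the odd girth of the conflict graph and the first bound is exact, so the possible thresholds below $1/2$ are $\frac13,\frac25,\frac37,\dots$. It is also exact whenever $g=3$, so no problem has tolerance strictly between $1/3$ and $2/5$. The second bound is tight for some problems, up to the constant in the exponent (Proposition~\ref{prop:tight}).

\paragraph{Adaptivity and asymmetric errors}
If the queries come in a bounded number of batches, then at the noise limit they are worth exactly one error-free bit (Theorem~\ref{th:batches}). For paging, this is exponentially worse than full adaptivity. If wrong positive and wrong negative responses carry different weights, the median is replaced by a lower quantile, which we determine exactly (Theorem~\ref{th:asym}).

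\subsection{Notation and definitions}

Fix an online problem and a target $c\ge1$. A deterministic online algorithm $A$ \emph{serves} the input $x$ if its ratio on $x$ is at most $c$. We assume that every input is served by some algorithm. This holds whenever optimal solutions exist, since an algorithm may be tailored to a single input. Let $X$ be a set of $K\ge2$ inputs that contains the actual input $x^*$, and let $G_A\subseteq X$ be the set of inputs served by $A$. Our bounds on the tolerance use only the sets $G_A$, so they apply equally to other notions of serving, such as one that allows an additive constant.

A \emph{query algorithm} deterministically and adaptively asks $n$ queries of the form ``Is $x^*\in Q$?'', with $Q\subseteq X$, and then selects a deterministic online algorithm. The \emph{error} $\eta$ is the number of wrong responses. Let $H_n$ be the largest $H\le n$ for which some query algorithm serves $x^*$ whenever $\eta\le H$, with $H_n=-1$ if there is none. We say that \emph{the fraction $\tau$ can be tolerated} if $H_n\ge\tau n$ for all large $n$, and we define the \emph{tolerance} as $\tol(X,c)=\liminf_{n} H_n/n$.

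After $t$ responses, let $e_x$ be the number of them that are wrong if $x^*=x$. The \emph{score} of $x$ is $a_x=t-2e_x$. If $s\in\{-1,1\}^X$ equals $1$ exactly on $Q$, then a Yes to the query $Q$ adds $s$ to the score vector $a$, and a No adds $-s$.

For a nonempty $Y\subseteq X$, the best success probability of a randomized algorithm on $Y$ is
\begin{equation}\label{eq:val}
\val(Y)=\max_{\nu}\ \min_{x\in Y}\ \Pr_{A\sim\nu}[x\in G_A]=\min_{p}\ \max_{A}\ p(G_A).
\end{equation}
Here $\nu$ ranges over distributions on deterministic algorithms and $p$ over distributions on $Y$. There are finitely many sets $G_A$, so the equality is the minimax theorem. We call $Y$ \emph{hard} if $\val(Y)<1/2$. The \emph{girth} $g=g(X,c)$ is the smallest odd integer such that $X$ contains a hard set of at most $g$ inputs, and $g=\infty$ if $X$ is not hard. A set that is covered by two of the sets $G_A$ is not hard, hence $g\ge3$.

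Two inputs \emph{conflict} if no algorithm serves both; this defines the \emph{conflict graph} on $X$. We say that \emph{conflicts are pairwise} if every independent set of this graph is contained in some $G_A$.

\section{Robust Trial Search algorithm}
\label{sec:upper}

Let $0<\beta\le1/2$. We say that $\beta$ is \emph{admissible} if, for every distribution $p$ on $X$, at least one of the following holds:
\begin{itemize}
\item[(a)] some algorithm $A$ has $p(G_A)\ge\beta$;
\item[(b)] some set $Q\subseteq X$ has $\beta\le p(Q)\le1-\beta$.
\end{itemize}
We give an algorithm, \emph{Robust Trial Search} (\RTS), which tolerates every fraction below an admissible $\beta$.

\paragraph{Algorithm description}
The basic operation is a \emph{trial} of a candidate algorithm $A$. It repeats the query ``Is $x^*\in G_A$?'' and is \emph{completed} as soon as its No responses outnumber its Yes responses. If the queries run out during a trial, the candidate on trial is selected. The adversary gains nothing by prolonging the trial of a bad candidate, since at least half of the responses in such an unfinished trial are wrong.

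\RTS works in phases. It gives each input $x$ the weight $\lambda^{e_x}$, for a parameter $\lambda<1$, and normalizes the weights to a distribution $p$ at the start of each phase. If (a) holds, the phase is a trial of $A$. Otherwise it consists of the single query $Q$ given by (b). See Algorithm~\ref{alg:RTS}. Weighting candidates by their errors is standard~\cite{Ber64,RMKWS80,LW94}, and the stopping rule of a trial resembles the Boyer--Moore majority vote~\cite{BM91}. The role of trials is to handle the distributions that have no balanced query.

\begin{algorithm}[t]
\caption{Robust Trial Search (\RTS)}\label{alg:RTS}
\begin{algorithmic}[1]
\State \textbf{Input:} the set $X$, the number $n$ of queries, an admissible $\beta$
\State $\mu\gets\sqrt{8\ln K/n}$;\quad $\lambda\gets e^{-\mu}$;\quad $A\gets$ any algorithm
\While{queries remain}
  \State $p_x\gets\lambda^{e_x}/\sum_{z\in X}\lambda^{e_z}$ for all $x\in X$
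  \If{some algorithm $A'$ has $p(G_{A'})\ge\beta$}
     \State $A\gets A'$
     \State run a trial of $A$ until it is completed or no queries remain
  \Else
     \State ask one query $Q$ with $\beta\le p(Q)\le1-\beta$
  \EndIf
\EndWhile
\State \Return $A$
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis}
The first lemma shows that admissibility can be deduced from small subsets of $X$ alone.

\begin{lemma}\label{lem:admissible}
The value $\min\{\val(X),1/2\}$ is admissible. If $k\ge1$ and $g\ge2k+1$, then $k/(2k+1)$ is admissible.
\end{lemma}

\begin{proof}
For the first claim, (a) always holds by~\eqref{eq:val}. For the second, let $\beta=k/(2k+1)$, fix $p$, and let $Y=\{x: p_x>1/(2k+1)\}$. Then $|Y|\le2k$. If $|Y|=2k$, any $k$ elements of $Y$ form a set $Q$ that satisfies~(b).

Otherwise $|Y|\le2k-1$, so $Y$ is either empty or not hard. In both cases some $A$ has $p(G_A\cap Y)\ge p(Y)/2$. If $p(G_A\cap Y)\ge\beta$, then (a) holds. If not, start from $G_A\cap Y$ and add the elements of $X\setminus Y$ one at a time. The mass starts below $\beta$, ends at no less than $p(Y)/2+1-p(Y)\ge1/2$, and grows by at most $1/(2k+1)=1-2\beta$ per step. The first set of mass at least $\beta$ therefore satisfies~(b).
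\end{proof}

\begin{theorem}\label{th:RTS}
If $\beta$ is admissible, then the algorithm selected by \RTS serves $x^*$ whenever
\[
\eta<\beta n-\sqrt{(n\ln K)/2}.
\]
\end{theorem}

\begin{proof}
Let $W=\sum_x\lambda^{e_x}$, which is initially $K$, and let $\omega=1-(1-\lambda)\beta$. Since $\beta\le1/2$, we have $\sqrt\lambda\le(1+\lambda)/2\le\omega$.

In a phase with a single query $Q$ as in (b), either response is wrong for a set of mass at least $\beta$. Hence $W$ is multiplied by at most $\omega$. A completed trial of $A$ has $j$ Yes responses and $j+1$ No responses, for some $j\ge0$. It increases $e_x$ by $j+1$ if $x\in G_A$, and by $j$ otherwise. Hence it multiplies $W$ by
\[
\lambda^j\bigl(1-(1-\lambda)p(G_A)\bigr)\le\omega^{2j+1}.
\]
Thus, if the completed phases contain $t$ queries in total, then $W\le K\omega^t$ at the end of the last of them.

Suppose that the selected algorithm does not serve $x^*$. The last $n-t$ queries, if any, form an unfinished trial of that algorithm. At least half of their responses are Yes, and these are wrong. Therefore
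\[
\lambda^\eta\le K\omega^t\lambda^{(n-t)/2}\le K\omega^n.
\]
By Hoeffding's lemma, $\omega=1-\beta+\beta e^{-\mu}\le e^{-\mu\beta+\mu^2/8}$. Taking logarithms, we obtain
\[
\eta\ge\beta n-\frac{\mu n}{8}-\frac{\ln K}{\mu}=\beta n-\sqrt{(n\ln K)/2}. \qedhere
\]
\end{proof}

If $X$ is not hard, the weights can be dispensed with, and the loss becomes independent of $n$.

\begin{theorem}\label{th:cyclic}
If $\val(X)\ge1/2$, then $H_n\ge n/2-O(1)$, where the constant depends on $X$ and $c$.
\end{theorem}

\begin{proof}
The linear program~\eqref{eq:val} has a rational optimal solution. So there is a list $A_1,\dots,A_d$, possibly with repetitions, such that each input is served by at least $d/2$ of its members. Run trials of $A_1,\dots,A_d$ in cyclic order, and select the last candidate tried.

A completed trial of $A$ changes $a_{x^*}$ by $-1$ if $A$ serves $x^*$, and by $+1$ otherwise. A full cycle thus does not increase this score, and a partial cycle increases it by at most $d/2$. An unfinished trial of a candidate that does not serve $x^*$ does not increase it either. Hence, if the selected algorithm fails, then $n-2\eta=a_{x^*}\le d/2$.
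\end{proof}

\section{Lower bounds}
\label{sec:lower}

To show that $H_n<H$, it suffices to find, for each query algorithm, a sequence of responses after which the set $\{x: e_x\le H\}$ is not contained in any $G_A$. The selected algorithm then fails on one of these inputs, and the adversary declares it to be $x^*$.

\subsection{Odd cycles of conflicts}

The following argument extends the one of Berlekamp~\cite{Ber64} for three candidates.

\begin{theorem}\label{th:cycle}
If the conflict graph has a cycle of length $2k+1$, then $H_n<kn/(2k+1)$ for all $n\ge1$.
\end{theorem}

\begin{proof}
Let $H\ge kn/(2k+1)$ be an integer. For $x$ on the cycle, let $b_x=H-e_x$ be its remaining budget, and let $r$ be the number of remaining queries. Initially $\sum_x b_x\ge kr$. As long as $r$ and all budgets are positive, the adversary gives the response that is correct for the majority of the cycle. At most $k$ budgets decrease, so the inequality is preserved.

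When this stage ends, all budgets are nonnegative, and some conflicting pair $x,z$ has $b_x+b_z\ge r$. This is clear if $r=0$. Otherwise some budget is $0$. The other $2k$ inputs form $k$ disjoint edges of the cycle with total budget at least $kr$, and one of these edges is the required pair.

From then on, the adversary responds correctly for both $x$ and $z$ whenever possible. If a query separates them, it charges the error to one whose budget is positive, which exists since $b_x+b_z\ge r\ge1$. This preserves $b_x+b_z\ge r$ and $b_x,b_z\ge0$. At the end, both inputs have at most $H$ errors.
\end{proof}

\subsection{Arbitrary hard distributions}

A hard set need not contain any conflicting pair. In general, the adversary must keep consistent a set of inputs whose probability is close to $1/2$. Random responses give each input a positive score with probability about $1/2$, but these scores are only of order $\sqrt n$, and we need scores of order $n$. Random responses do allow the adversary to \emph{retain} large scores, once it has obtained them.

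\begin{lemma}\label{lem:random}
From any point of the interaction, the remaining responses can be chosen so that no final score is more than $\sqrt{2n\ln(2K)}$ below its current value.
\end{lemma}

\begin{proof}
Under uniformly random responses, each score performs a simple random walk of at most $n$ steps. By Hoeffding's inequality, it ends more than the stated amount below its starting point with probability at most $1/(2K)$. A union bound over $X$ completes the proof.
\end{proof}

To obtain large scores, we view a query algorithm as a complete binary tree of depth $n$, and write $t(w)$ for the depth of the node $w$. We will maximize, over all nodes, a smoothed version of the probability of the inputs with large score, less a penalty for depth. At a maximizer, the next query must be almost orthogonal to the gradient of this function. The next lemma shows that the algorithm cannot arrange this if the function is strictly convex in every query direction. The reason is that orthogonality would have to persist under all small linear perturbations of the function, while each of the finitely many queries can handle only a small share of them. The use of linear perturbations is borrowed from Jensen's lemma in the theory of viscosity solutions~\cite{CIL92}.

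\begin{lemma}\label{lem:perturb}
Let $0<\Delta\le1$ and $\ell>0$, and let $S\subseteq[-1,1]^X$ contain at most $2^K$ vectors. Suppose that each node $w$ of the complete binary tree of depth $n$ is labeled by a point $y(w)\in\mathbb R^X$, and that the children of each internal node $w$ have labels
\[
y(w)+\ell's \quad\text{and}\quad y(w)-\ell''s,
\]
for some $s\in S$ and $\ell',\ell''\in[\ell,\Delta/2]$ that may depend on $w$. Let $p$ be a distribution on $X$, and let $f:\mathbb R\to[0,1]$ be twice differentiable, with $|f''|\le1$ and with $f''$ being $1$-Lipschitz. Let $w_0$ be a node that maximizes
\[
\Psi(w)=\sum_x p_xf(y_x(w))-\frac{2t(w)}{n}.
\]
If $\sum_x p_xs_x^2f''(y_x(w_0))\ge\Delta$ for all $s\in S$, then $n\ell\le192\cdot2^KK^{3/2}/\Delta^3$.
\end{lemma}

\begin{proof}
We write $\|\cdot\|$ for the Euclidean norm. Let $h(w)=y(w)-y(w_0)$, and let $V$ be the set of nodes with $\|h(w)\|_\infty\le\Delta$.

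\smallskip\noindent\emph{Step 1: a quadratic lower bound.}
Let $\kappa=\Delta/(12K)$. Define a vector $u$ and a diagonal matrix $B$ by
\[
u_x=p_xf'(y_x(w_0)),\qquad B_{xx}=p_x\bigl(f''(y_x(w_0))-\Delta/3\bigr)-2\kappa .
\]
For every $s\in S$ we have
\begin{equation}\label{eq:B}
\ip{s}{Bs}\ge\Delta-\frac\Delta3-\frac\Delta6=\frac\Delta2,
\qquad
\|Bs\|_1\le1+\frac\Delta3+\frac\Delta6\le2 .
\end{equation}
For $q\in\mathbb R^X$ and $w\in V$, with $h=h(w)$, define
\[
\Psi_q(w)=\ip{u+q}{h}+\frac12\ip{h}{Bh}-\frac{2(t(w)-t(w_0))}{n}.
\]
The remainder of the second-order Taylor expansion of $f$ in coordinate $x$ has absolute value at most $|h_x|^3/6\le\Delta h_x^2/6$. Hence, for all $w\in V$,
\begin{equation}\label{eq:taylor}
\Psi_q(w)\le\Psi(w)-\Psi(w_0)-\kappa\|h\|^2+\ip{q}{h}.
\end{equation}

\smallskip\noindent\emph{Step 2: the perturbed maximizers.}
Let $\rho=\kappa\Delta/(2\sqrt K)=\Delta^2/(24K^{3/2})$ and $\Gamma=[-\rho,\rho]^X$, so that $\|q\|\le\kappa\Delta/2$ for $q\in\Gamma$. For each $q\in\Gamma$, let $w_q$ maximize $\Psi_q$ over $V$, with ties broken by a fixed order, and let $h_q=h(w_q)$. Since $\Psi_q(w_0)=0$, inequality~\eqref{eq:taylor} gives
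\[
0\le\Psi(w_q)-\Psi(w_0)-\kappa\|h_q\|^2+\frac{\kappa\Delta}{2}\|h_q\| .
\]
As $\Psi(w_q)\le\Psi(w_0)$, it follows that $\|h_q\|\le\Delta/2$. It also follows that $\Psi(w_q)\ge\Psi(w_0)-\kappa\Delta^2/4>-1$, because $\Psi$ is nonnegative at the root. Every leaf has $\Psi\le-1$. Thus $w_q$ is an internal node, and both of its children lie in $V$.

For $s\in S$ define
\[
Z_s(q)=\ip{u+q+Bh_q}{s}.
\]
Let $s$ be the direction used at $w_q$, and let $\zeta\in\{\ell',-\ell''\}$ be the step to one of its children. Moving to this child changes $\Psi_q$ by $\zeta Z_s(q)+\frac12\zeta^2\ip{s}{Bs}-\frac2n$, and this change is at most $0$. The middle term is positive, and $\zeta$ takes both signs with $|\zeta|\ge\ell$. Therefore $|Z_s(q)|\le\xi$, where $\xi=2/(n\ell)$. We conclude that the sets
\[
E_s=\{q\in\Gamma: |Z_s(q)|\le\xi\},\qquad s\in S,
\]
cover $\Gamma$. Each of them is a finite union of sets defined by linear inequalities, hence measurable.

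\smallskip\noindent\emph{Step 3: each $E_s$ is small.}
For $q,q'\in\Gamma$, adding the inequalities $\Psi_q(w_q)\ge\Psi_q(w_{q'})$ and $\Psi_{q'}(w_{q'})\ge\Psi_{q'}(w_q)$ gives
\[
\ip{q'-q}{h_{q'}-h_q}\ge0 .
\]
Fix $s\in S$ and let $v=Bs$, which is nonzero by~\eqref{eq:B}. If $q'=q+\theta v$ with $\theta>0$, then $\ip{v}{h_{q'}-h_q}\ge0$, and so
\[
Z_s(q')-Z_s(q)=\theta\ip{v}{s}+\ip{v}{h_{q'}-h_q}\ge\theta\Delta/2 .
\]
If both $q$ and $q'$ are in $E_s$, this forces $\theta\le4\xi/\Delta$. Thus every line parallel to $v$ meets $E_s$ in a set of length at most $4\xi\|v\|/\Delta$. The orthogonal projection of the cube $\Gamma$ along $v$ has $(K-1)$-dimensional volume $(2\rho)^{K-1}\|v\|_1/\|v\|$. By Fubini's theorem and~\eqref{eq:B}, the volume of $E_s$ is at most $(8\xi/\Delta)(2\rho)^{K-1}$.

Since at most $2^K$ such sets cover a cube of volume $(2\rho)^K$, we get $2\rho\le2^K\cdot8\xi/\Delta$. Substituting the values of $\rho$ and $\xi$ gives the claim.
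\end{proof}

We can now prove the main lower bound. The convexity required by Lemma~\ref{lem:perturb} is obtained by optimizing also over the width of the smoothing.

\begin{theorem}\label{th:majority}
Let $p$ be a distribution on $X$, let $0<\gamma\le1/2$, and let
\[
\varepsilon=\frac{\gamma^{15}}{2^{K+28}K^{3/2}},\qquad n\ge\frac{2\ln(2K)}{\varepsilon^2}.
\]
For every query algorithm with $n$ queries, there is a sequence of responses after which
\[
p\bigl(\{x: e_x\le(\tfrac12-\varepsilon)n\}\bigr)>\tfrac12-\gamma .
\]
In particular, if $p(G_A)\le\frac12-\gamma$ for every deterministic algorithm $A$, then $H_n<(\frac12-\varepsilon)n$.
\end{theorem}

\begin{proof}
Let $a(w)$ be the score vector at the node $w$ of the algorithm's tree. Assume, for a contradiction, that $p(\{x: a_x(w)\ge2\varepsilon n\})\le\frac12-\gamma$ at every leaf $w$. Put $\ell=1/(3\varepsilon n)$ and $y(w)=\ell\,a(w)$. Since $\sqrt{2n\ln(2K)}\le\varepsilon n$, Lemma~\ref{lem:random} implies that
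\begin{equation}\label{eq:minority}
p(\{x: y_x(w)\ge1\})\le\tfrac12-\gamma\qquad\text{at every node } w.
\end{equation}

Let $F$ be the standard normal distribution function, and set $b=2/\gamma$, $R=4/\gamma^2$ and $\delta=\gamma/(4R)$. Let $(w_0,\sigma_0)$ maximize
\begin{equation}\label{eq:U}
U(w,\sigma)=\sum_x p_x\,F\!\left(\frac{y_x(w)-b}{\sigma}\right)-\delta\sigma-\frac{2t(w)}{n}
\end{equation}
over all nodes $w$ and all $\sigma\in[1,R]$.

We claim that $\sigma_0>1$. We have $b-1\ge3/(2\gamma)$, and Chebyshev's inequality gives $F(-z)\le1/(2z^2)$ for $z>0$. By~\eqref{eq:minority}, every node $w$ satisfies
\[
U(w,1)\le\frac12-\gamma+F(1-b)\le\frac12-\gamma+\frac{2\gamma^2}{9}<\frac12-\frac\gamma2 .
\]
On the other hand, $y=0$ at the root and $F'\le2/5$, so
\[
U(\mathrm{root},R)=F\!\left(-\frac\gamma2\right)-\frac\gamma4\ge\frac12-\frac\gamma5-\frac\gamma4>\frac12-\frac\gamma2 .
\]
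This proves the claim. Since $\sigma_0$ is not the left endpoint of its range, $\frac{\partial U}{\partial\sigma}(w_0,\sigma_0)\ge0$.

Let $f(y)=F((y-b)/\sigma_0)$ and $z_x=(y_x(w_0)-b)/\sigma_0$. The last inequality reads
\begin{equation}\label{eq:width}
\frac1{\sigma_0}\sum_x p_x\bigl(-z_xF'(z_x)\bigr)\ge\delta .
\end{equation}
Using $F''(z)=-zF'(z)$, we obtain
\[
\sum_x p_xf''(y_x(w_0))\ge\frac{\delta}{\sigma_0}\ge\frac\delta R=\frac{\gamma^5}{64}.
\]

We apply Lemma~\ref{lem:perturb} with $\Delta=\gamma^5/64$, $S=\{-1,1\}^X$ and $\ell'=\ell''=\ell$. Its convexity hypothesis is the last display, because $s_x^2=1$. The node $w_0$ maximizes $\Psi=U(\cdot,\sigma_0)+\delta\sigma_0$. The conditions on $f$ hold since $\sigma_0\ge1$ and $|F''|,|F'''|\le1$. Finally, $n\ge\varepsilon^{-2}$ gives $\ell\le\varepsilon/3\le\Delta/2$. The lemma yields
\[
\frac1{3\varepsilon}=n\ell\le\frac{192\cdot2^{18}\cdot2^KK^{3/2}}{\gamma^{15}}.
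\]
This contradicts the choice of $\varepsilon$, as $3\cdot192\cdot2^{18}<2^{28}$.
\end{proof}

\section{Tolerance and randomization}
\label{sec:main}

\subsection{Fully adaptive queries}

Combining Sections~\ref{sec:upper} and~\ref{sec:lower} gives our main result.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that the following holds for every online problem, every finite set $X$ of inputs and every $c\ge1$, where $g=g(X,c)$.
\begin{itemize}
\item[(i)] If $g=\infty$, then $H_n\ge n/2-O(1)$. Moreover, $\tol(X,c)=1/2$ unless a single deterministic algorithm serves all of $X$.
\item[(ii)] If $g<\infty$, then
\[
\frac12-\frac1{2g}\ \le\ \tol(X,c)\ \le\ \limsup_{n\to\infty}\frac{H_n}{n}\ \le\ \frac12-g^{-Cg}.
\]
\item[(iii)] If $g=3$, or if $g<\infty$ and conflicts are pairwise, then $g$ is the length of a shortest odd cycle of the conflict graph, and $\tol(X,c)=\frac12-\frac1{2g}$.
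\end{itemize}
In particular, every fraction below $1/2$ can be tolerated if and only if some randomized algorithm without predictions serves each input in $X$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
(i) The first claim is Theorem~\ref{th:cyclic}. By Lemma~\ref{lem:random}, the adversary can keep $e_x\le n/2+O(\sqrt n)$ for all $x\in X$ simultaneously, which gives the second.

(ii) The lower bound follows from Lemma~\ref{lem:admissible} and Theorem~\ref{th:RTS} with $2k+1=g$. For the upper bound, let $Y$ be a hard set with $|Y|\le g$. By~\eqref{eq:val}, $\val(Y)$ is the minimum of $v$ subject to $p(G_A\cap Y)\le v$ for all $A$, $\sum_{x\in Y}p_x=1$ and $p\ge0$. This program has at most $g+1$ variables and coefficients in $\{0,\pm1\}$, and its optimum is attained at a vertex. By Cramer's rule and Hadamard's inequality, $\val(Y)$ is a fraction with denominator at most $(g+1)^{(g+1)/2}$. Hence
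\[
\gamma:=\tfrac12-\val(Y)\ge\tfrac12(g+1)^{-(g+1)/2}.
\]
A query algorithm for $X$ is also one for $Y$. Theorem~\ref{th:majority}, applied to $Y$ and an optimal $p$, gives $H_n<(\frac12-\varepsilon)n$ for all large $n$, with $\varepsilon\ge g^{-Cg}$ for a suitable absolute constant $C$.

(iii) An odd cycle of the conflict graph is a hard set, as the uniform distribution on it shows. So no odd cycle is shorter than $g$. Let $Y$ be a hard set with $|Y|\le g$, and recall that $Y$ is not covered by two sets $G_A$. If $g=3$, this means that $Y$ is a triangle of conflicts. If conflicts are pairwise, it means that the conflict graph on $Y$ is not bipartite. In both cases there is an odd cycle of length exactly $g$, and Theorem~\ref{th:cycle} matches the lower bound in~(ii).
\end{proof}

Part (iii) shows that the lower bound in (ii) is tight for every odd $g\ge3$: take the sets $G_A$ to be the independent sets of a cycle of length $g$. The form of the upper bound cannot be improved either.

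\begin{proposition}\label{prop:tight}
There are online problems with arbitrarily large finite girth $g$ and tolerance at least $\frac12-g^{-\Omega(g)}$.
\end{proposition}

\begin{proof}
H{\aa}stad~\cite{Has94} proved that, for infinitely many $d$, some threshold function of $d$ Boolean variables has a weight of absolute value $d^{\Omega(d)}$ in each of its representations with integer weights. Treat the threshold as the weight of one more variable, and negate variables where needed. With $K=d+1$, we obtain a function $\chi(s)=\operatorname{sign}\ip{v}{s}$ on $\{-1,1\}^K$, with $v\ge0$ and $\ip{v}{s}$ never zero, whose integer representations all need a weight of size $K^{\Omega(K)}$.

Let $X$ be the set of variables. Call a subset \emph{light} if $\chi=-1$ on the vector that equals $1$ exactly on that subset. Consider the problem in which the algorithm names a light set before $x\in X$ is revealed, and earns $2$ if the set contains $x$ and $1$ otherwise. Let $c=1$. Every singleton is light, since otherwise $\chi$ would equal one of its variables. So the sets $G_A$ are the light sets, and the distribution $v/\|v\|_1$ shows that $\val(X)=\frac12-\gamma$ for some $\gamma>0$.

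Let $p$ be optimal in~\eqref{eq:val}. Each subset is either light or the complement of a light set, so $\chi(s)\ip{p}{s}\ge2\gamma$ for all $s$. Round the entries of $Kp/(2\gamma)$ to the nearest integers. This changes the inner product with any $s$ by at most $K/2$, so it gives an integer representation of $\chi$ with weights at most $K/(2\gamma)+1$. Hence $\gamma\le K^{-\Omega(K)}$. By Lemma~\ref{lem:admissible} and Theorem~\ref{th:RTS}, the tolerance is at least $\frac12-\gamma$. Finally, $g\le K+1$, and $g$ tends to infinity with $K$ by the upper bound in Theorem~\ref{th:main}(ii).
\end{proof}

We next express these results in terms of competitive ratios. The problem may now have infinitely many inputs, and the number of queries is allowed to depend on the finite set under consideration. Let $\comp(\tau)$ be the infimum of all $c\ge1$ for which the fraction $\tau$ can be tolerated on every finite set of inputs. Let $\med_j$ be the infimum of all $c\ge1$ for which no set of at most $j$ inputs is hard. The \emph{median ratio} of the problem is $\med=\sup_j\med_j$. It is the infimum of all $c$ such that, on every finite set of inputs, some randomized algorithm attains ratio $c$ with probability at least $1/2$ on each input. These quantities may be infinite.

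\begin{theorem}\label{th:limit}
For every online problem and every odd $g\ge3$,
\[
\comp(\tau)\le\med_{g-2}\ \ \text{if }\ \tau<\tfrac12-\tfrac1{2g},
\qquad\qquad
\comp(\tau)\ge\med_{g}\ \ \text{if }\ \tau>\tfrac12-g^{-Cg}.
\]
Moreover, $\comp(\tau)=\med_3$ for $\frac13\le\tau<\frac25$, and
\[
\lim_{\tau\uparrow1/2}\comp(\tau)=\med .
\]
\end{theorem}

\begin{proof}
If $c>\med_{g-2}$, then every finite set has girth at least $g$, and hence tolerance at least $\frac12-\frac1{2g}$. If $1\le c<\med_g$, then some finite set has girth at most $g$, and hence tolerance at most $\frac12-g^{-Cg}$. This proves the two inequalities, and letting $g\to\infty$ gives the limit. If $1\le c<\med_3$, there is a triangle of conflicts, and by Theorem~\ref{th:cycle} no fraction $\tau\ge1/3$ can be tolerated. Together with the first inequality for $g=5$, this gives the value on $[\frac13,\frac25)$.
\end{proof}

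\subsection{Queries in batches}

A query algorithm uses $J$ \emph{batches} if its queries are divided into at most $J$ consecutive groups, and each group is chosen before any of its queries is answered. For fixed $J$, the power of such algorithms at the noise limit is that of a single error-free bit.

\begin{theorem}\label{th:batches}
If $X$ is covered by two sets $G_A$, then one batch suffices to tolerate any $H<n/2$. Otherwise, an algorithm with $J$ batches tolerates at most $\bigl(\frac12-\frac{1}{J2^{K+1}}\bigr)n+O(\sqrt{n\log K})$ errors.
\end{theorem}

\begin{proof}
In the first case, ask $n$ times whether the first of the two algorithms serves $x^*$, and follow the majority.

In the second case, the adversary responds uniformly at random, with one exception. In the first batch of size at least $n/J$, some query $Q$ occurs at least $n/(J2^K)$ times. One of $Q$ and $X\setminus Q$, say $Y$, is not contained in any $G_A$. The adversary answers these occurrences correctly for $Y$. By Azuma's inequality, with positive probability the random responses contribute at least $-\sqrt{2n\ln(2K)}$ to each of the $K$ scores. In that event, every $x\in Y$ has final score at least $n/(J2^K)-\sqrt{2n\ln(2K)}$, which proves the bound.
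\end{proof}

\subsection{Positive and negative errors}

A predictor may err more often in one direction than in the other. Let $\eta_+$ and $\eta_-$ be the numbers of wrong Yes and wrong No responses. For $0<\alpha\le1/2$, define the \emph{weighted error}
\[
\eta_\alpha=\frac{\eta_+}{2(1-\alpha)}+\frac{\eta_-}{2\alpha}.
\]
Up to scaling and exchanging Yes with No, this covers any two positive weights, and $\eta_{1/2}=\eta$. Responses that are independently No with probability $\alpha$ have expected weighted error $n/2$ on every input, so the noise limit is again $n/2$.

\begin{theorem}\label{th:asym}
Let $0<\alpha\le1/2$. Every fraction below $1/2$ of weighted error can be tolerated on $X$ if and only if $\val(X)\ge\alpha$.
\end{theorem}

\begin{proof}
Define the score of $x$ as the number of responses minus twice the weighted error for $x$. For a query $Q$, let $s_x=1-\alpha$ if $x\in Q$ and $s_x=-\alpha$ otherwise. Then a Yes adds $s/(1-\alpha)$ to the score vector, and a No adds $-s/\alpha$.

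\smallskip\noindent\emph{Case 1: $\val(X)\ge\alpha$.}
Let $\mu=1/\sqrt n$ and $W=\sum_xe^{\mu a_x}$. At the start of each phase, let $p_x=e^{\mu a_x}/W$, and choose $A$ with $p(G_A)\ge\alpha$. The vector $s$ of the query $G_A$ then has $\ip{p}{s}\ge0$. Repeat this query. During the phase, the total change of the score vector is $\zeta s$ for a scalar $\zeta$, and we end the phase as soon as $\zeta<0$. At that moment $\zeta\ge-1/\alpha$. By Hoeffding's lemma, a completed phase multiplies $W$ by
\[
\sum_xp_xe^{\mu\zeta s_x}\le e^{\mu\zeta\ip{p}{s}+\mu^2\zeta^2/8}\le e^{\mu^2/(8\alpha^2)}.
\]
There are at most $n$ phases, so after the last completed one all scores are at most $(\ln K+\frac1{8\alpha^2})\sqrt n$. Select the last candidate $A$. An unfinished phase changes the score of each $x\notin G_A$ by $-\alpha\zeta\le0$. Hence, if $A$ does not serve $x^*$, then $\eta_\alpha\ge n/2-O(\sqrt n)$.

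\smallskip\noindent\emph{Case 2: $\val(X)=\alpha-\gamma$ with $\gamma>0$.}
Let $p$ be optimal in~\eqref{eq:val}, and suppose that weighted error $(\frac12-\varepsilon)n$ is tolerated for some $\varepsilon>0$ and all large $n$. We bound $\varepsilon$ from below. Put $\ell=1/(3\varepsilon n)$ and $y(w)=\ell\,a(w)$. If responses are independently No with probability $\alpha$, each score is a martingale with increments bounded by $1/\alpha$. By Azuma's inequality, for large $n$ every node has a leaf below it at which no score has dropped by more than $\varepsilon n$. As in~\eqref{eq:minority}, every node therefore satisfies $p(\{x: y_x(w)\ge1\})\le\alpha-\gamma$.

We replace the normal law by a two-variance law, of the kind that arises for oscillating Brownian motion~\cite{KW78}. Let $r(z)=\alpha$ for $z<0$ and $r(z)=1-\alpha$ for $z\ge0$, and let $F$ be the distribution function with density
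\[
F'(z)=\sqrt{2/\pi}\;e^{-z^2/(2r(z)^2)}.
\]
Then $F(0)=\alpha$, and $F''(z)=-zF'(z)/r(z)^2$ is bounded and Lipschitz. Considering the two signs of $z$ separately, we see that
\begin{equation}\label{eq:twovar}
s^2F''(z)\ge-zF'(z)\qquad\text{for all real $s$ with }\alpha\le|s|\le1-\alpha .
\end{equation}

Choose $\sigma_1\ge1$ so that, for all $\sigma\ge\sigma_1$, the second derivative of $y\mapsto F(y/\sigma)$ is bounded by $1$ in absolute value and is $1$-Lipschitz. Next choose $b$ with $F((1-b)/\sigma_1)<\gamma/2$, then $R>\sigma_1$ with $F(-b/R)>\alpha-\gamma/4$, and let $\delta=\gamma/(4R)$ and $\Delta=\delta/R$. These constants depend only on $\alpha$ and $\gamma$. Let $(w_0,\sigma_0)$ maximize~\eqref{eq:U} over all nodes and all $\sigma\in[\sigma_1,R]$. For every $w$,
\[
U(w,\sigma_1)<\alpha-\gamma/2<U(\mathrm{root},R),
\]
so $\sigma_0>\sigma_1$ and~\eqref{eq:width} holds. Let $f(y)=F((y-b)/\sigma_0)$ and $S=\{1-\alpha,-\alpha\}^X$. By~\eqref{eq:width} and~\eqref{eq:twovar}, we have $\sum_xp_xs_x^2f''(y_x(w_0))\ge\delta/\sigma_0\ge\Delta$ for all $s\in S$. For large $n$, the steps $\ell/(1-\alpha)$ and $\ell/\alpha$ lie in $[\ell,\Delta/2]$. Lemma~\ref{lem:perturb} now gives $\varepsilon\ge\Delta^3/(576\cdot2^KK^{3/2})$, so fractions sufficiently close to $1/2$ cannot be tolerated.
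\end{proof}

\section{Applications}
\label{sec:applications}

\paragraph{Online search}
Let $M>m$ and $\varphi=(M/m)^{1/3}$. Then $\comp(\tau)=1$ for $\tau<1/3$, and $\comp(\tau)=\varphi$ for $1/3\le\tau<1/2$. Indeed, on every sequence, one of the reservation prices $m\varphi$ and $m\varphi^2$ has ratio at most $\varphi$, so $\med\le\varphi$. For $c<\varphi$ and $i\in\{1,2,3\}$, the sequence $(m\varphi,\dots,m\varphi^i,m)$ is served only by accepting on day $i$. These three sequences conflict pairwise, so $\med_3\ge\varphi$, and Theorem~\ref{th:limit} applies. This particular case can also be derived from~\cite{Ber64,CHKK16}. In the next example the answer has infinitely many steps.

\paragraph{Search on a circle}
The algorithm of~\cite{AK23} for online bidding relies on approximately locating a position in a cyclic order. In the continuous form of this task, the input is a point on a circle of circumference $1$, and the output must be a closed arc of length $L$ that contains it.

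\begin{corollary}
Let $k\ge1$ and $\frac{k}{2k+1}\le\tau<\frac{k+1}{2k+3}$. The smallest $L$ for which the fraction $\tau$ can be tolerated on every finite set of points is $\frac{k}{2k+1}$.
\end{corollary}

\begin{proof}
If $L<k/(2k+1)$, the points $jk/(2k+1)$ modulo $1$, for $0\le j\le2k$, form a cycle of conflicts, and Theorem~\ref{th:cycle} applies. Now let $L=k/(2k+1)$. Any set of at most $2k+1$ points, reduced modulo $1/2$, leaves an empty open interval of length $1/(4k+2)$. The set is therefore covered by two antipodal closed arcs of length $\frac12-\frac1{4k+2}=L$, and it is not hard. So the girth is at least $2k+3$, and Theorem~\ref{th:main} applies.
\end{proof}

\paragraph{Online bipartite matching}
When the performance of randomized algorithms is concentrated, the limit in Theorem~\ref{th:limit} is the usual randomized competitive ratio. Matching is an example.

\begin{corollary}
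For online bipartite matching on graphs that have a matching of size at least $N$,
\[
\lim_{\tau\uparrow1/2}\comp(\tau)=\frac{e}{e-1}+O(N^{-1/2})\qquad\text{as }N\to\infty .
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{th:limit}, it suffices to estimate $\med$. Mihail and Tr\"obst~\cite{MT21} proved that, on a graph with a matching of size $N'$, the algorithm \textsc{Ranking} finds fewer than $(1-1/e-\delta)N'$ edges with probability less than $e^{-2\delta^2N'}$. Taking $N'$ to be the optimum and $\delta=N^{-1/2}$ gives the upper bound.

Conversely, for each $\delta>0$, Karp, Vazirani and Vazirani~\cite{KVV90} give a finitely supported distribution on graphs with a perfect matching of some size $N_0$, on which every deterministic algorithm finds at most $(1-1/e+\delta)N_0$ edges in expectation. Present $T\ge N$ independent, vertex-disjoint copies one after another. By Azuma's inequality, a deterministic algorithm finds more than $(1-1/e+2\delta)TN_0$ edges with probability at most $e^{-\delta^2T/2}$. For large $T$, the support is thus hard for every $c<(1-1/e+2\delta)^{-1}$. Letting $\delta\to0$ gives $\med\ge e/(e-1)$.
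\end{proof}

\paragraph{Paging}
Consider a cache of even size $k$, with $k+1$ pages and fixed initial contents. Let $X$ consist of all sequences of $k$ requests that begin with the missing page. The optimal cost is $1$ on each of them. The marking algorithm~\cite{FKLMSY91}, which on a fault evicts a uniformly random page not yet requested, has expected cost at most $1+\frac12+\dots+\frac1k\le1+\ln k$. By Markov's inequality and Theorem~\ref{th:main}, adaptive queries attain ratio $2(1+\ln k)$ on $X$ under every error fraction below $1/2$.

In contrast, given any two deterministic algorithms, the adversary can alternately request a page missing from the first and a page missing from the second, so that both pay at least $k/2$. By Theorem~\ref{th:batches}, with a fixed number of batches no ratio below $k/2$ is attainable once the error fraction is close enough to $1/2$.

\paragraph{List decoding with feedback}
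Let the sets $G_A$ be all subsets of size $\ell$ of a set of $K$ messages, so that $\val(X)=\ell/K$. By Theorem~\ref{th:main}, binary feedback codes with $K$ messages and list size $\ell$ can withstand every error fraction below $1/2$ if and only if $K\le2\ell$. For $K=2\ell+1$, Theorem~\ref{th:majority} with the uniform distribution and $\gamma=1/(2K)$ bounds the radius by $\frac12-4^{-\ell}/\mathrm{poly}(\ell)$.

\section{Conclusion}
\label{sec:conclusion}

We showed that the error tolerance of query-based predictions, for any online problem on a finite set of inputs, is controlled by the same distributions that prove lower bounds for randomized algorithms. The tolerance reaches $1/2$ exactly when there is no hard distribution. Otherwise, its distance from $1/2$ is bounded on both sides in terms of the smallest support of such a distribution, and is known exactly when conflicts are pairwise.

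Several questions remain. We have not determined the exact tolerance when $5\le g<\infty$ and conflicts are not pairwise. Our algorithm uses order $\log|X|$ queries, and it would be interesting to know whether order $\log\log|X|$ suffices to simulate randomization, as with error-free advice~\cite{BKKK11}. Finally, our lower bounds concern queries that are chosen deterministically and asked before the first request. Randomized queries, and queries interleaved with the requests, may lead to different limits.

\end{document}
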